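# Greedy Allocation in Associative Memories: An Exact Law for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of vectors can be searched by splitting it into classes, storing each class in a Hebbian matrix, and opening only the classes that respond most strongly to the query. Known guarantees for this method concern classes formed at random. On real data, however, each vector is placed greedily, in the class that responds most strongly to it. We solve this greedy process for polynomially many classes and patterns, the patterns being uniform on the sphere in dimension $d$. The rank of the correct class follows an explicit Gaussian law that depends on when the target was stored. We deduce the sharp capacity for corrupted queries, and we show that at moderate noise the oldest patterns are never forgotten. For exact queries the error probability vanishes both below and above the class size $d^2$, and in between its limit is positive but less than $1/2$.

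## 1. Introduction

Nearest neighbor search asks which of $n$ stored vectors in dimension $d$ is closest to a query. Associative memories give a way to avoid comparing the query with all of them [16]. The vectors are divided into $q$ classes $\mathcal X^1,\dots,\mathcal X^q$ of average size $k=n/q$. One $d\times d$ matrix per class suffices to compute the score
$$s(\mathcal X^i,y)=\sum_{x^\mu\in\mathcal X^i}(y\cdot x^\mu)^2 ,$$
and only the best classes are then searched.

Gripon, Löwe and Vermet [9] analyzed this method for classes formed independently of the data. Their theorems require $k\ll d^2$, and their simulations indicate that this bound is tight. For real data they use a different procedure. Dense vectors are projected onto a sphere, each class is opened with one vector, and every further vector joins the class with the largest normalized score $s(\mathcal X^i,x)/|\mathcal X^i|$. They motivate this rule by the dependencies in real data, and do not analyze it.

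In this note we ask what the greedy rule does when there are no dependencies to exploit. One might expect it to behave like a random allocation. In fact the memories amplify their own early fluctuations, and the resulting structure attracts later patterns while protecting earlier ones.

Let the query have overlap $\alpha$ with its target, and call $\tau=4k\log q/d^2$ the load. With random allocation, the best class is asymptotically always correct for $\tau<\alpha^4$ and never correct for $\tau>\alpha^4$. For greedy allocation we determine the law of the rank of the correct class (Theorem 4.1). It has four consequences.

- **Capacity.** For $\alpha<1$, the sharp threshold for a vanishing error probability is
$$\tau^*(\alpha)=\frac{\alpha^2}{1-\alpha^2}-\operatorname{artanh}\alpha^2 .$$
- **Primacy.** Above the threshold, the newest patterns are the ones that are lost. If $\alpha^2>1/2$, the oldest patterns, of order $d^2/\log q$ per class, are still found after any polynomial number of further insertions.
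- **No barrier at $d^2$.** For $\alpha=1$, the error probability is not monotone in $k$. It vanishes on both sides of the window $k\asymp d^2$, and inside the window it has an explicit limit in $(0,1/2)$.
- **Sublinear search.** For large collections the search needs $d^2(n/d)^{1/(1+\alpha^4)+o(1)}$ operations. With random allocation it needs at least $n$.

Section 2 discusses earlier work. Section 3 describes how the memories grow. Section 4 follows a single pattern from its insertion until it is queried.

## 2. Related work

For dense $\pm1$ patterns, random allocation and $d^{4/3}\ll k\ll d^2$, it is shown in [9] that the search succeeds if $qe^{-\alpha^4d^2/(8k)}\to0$. Iscen et al. [11] summarize classes of spherical patterns by vectors instead of matrices. They observe that clustering helps, and model it by assuming that each class is uniform on a spherical cap. Sharp capacities for linear associative memories were recently obtained in [4, 8]. There the targets are prescribed independently of the keys, whereas here the memories choose the labels themselves.

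The greedy rule is a form of online competitive learning. Biehl, Freking and Reents [5] described such rules, for a fixed number of prototype vectors, by differential equations for order parameters. Our equation (1) is in that spirit. For batch $k$-means, Lederman et al. [13] show that a point's contribution to its own centroid can keep it in its cluster. Balanov and Bendory [3] show that centroids fitted to uniform data remain aligned with their initialization. Analogues of both effects appear below, as the parameters $h$ and $\rho$. We know of no earlier analysis of the rule of [9], nor of a retrieval law for individual patterns in a process of this kind.

We compare quadratic forms with Gaussian vectors by integration by parts [14] and soft-max interpolation [7], a combination used by Koike [12]. Additive errors do not suffice here, because a class wins with probability only $1/q$ and each error feeds back into the process. The main new estimate is Lemma 3.3(b), in which the error is smaller than the deviation that causes it.

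## 3. Growth of greedily filled memories

Fix $\eta\in(0,1/3]$, as small as desired, and let $d\to\infty$ with
$$q\ge d^\eta,\qquad qd\le n\le d^{1/\eta}.$$
The patterns are $x^\mu=\sqrt d\,g^\mu/|g^\mu|$, where the $g^\mu$ are independent standard Gaussian vectors in $\mathbb R^d$. The first $q$ patterns open the classes, and the others are allocated greedily in order.

For matrices put $\langle A,B\rangle=\frac12\operatorname{tr}A^TB$. Let $|A|$ be the associated norm and $\|A\|$ the operator norm. For $|x|^2=d$, the matrix $\hat x=xx^T-\mathrm{Id}$ is traceless and
$$|\hat x|^2=D:=d(d-1)/2 .$$
After $t$ patterns, let $k_i(t)$ be the size of class $i$, and let $W_i(t)$ be the sum of $\hat x^\mu$ over this class. The normalized score is $d+2\langle W_i,\hat x\rangle/k_i$. Hence the rule maximizes $\langle W_i,\hat x\rangle/k_i$.

Let $G_0,G_1,\dots$ be independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. Put $G_{\max}=\max(G_1,\dots,G_q)$ and $m=\mathbb EG_{\max}\sim\sqrt{2\log q}$. Let $r$ be the positive solution of
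$$r'(u)=m+\frac{D}{2r(u)},\qquad r(0)=0, \tag{1}$$
and write $r_t=r(t/q)$. The function $r$ is concave, and
$$\max(\sqrt{Du},\,mu)\le r(u)\le\sqrt{Du}+mu,\qquad r_{t+1}/r_t\le1+1/t. \tag{2}$$
We use four small scales,
$$\lambda=d^{-1/3},\qquad \kappa=d^{-\eta/3},\qquad \varepsilon=d^{-\eta/10},\qquad \delta=\varepsilon^{1/3}.$$
A quantity is *negligible* if it is $O(d^{-K})$ for every $K$.

**Theorem 3.1.** *Outside an event of negligible probability, for all $qd\le t\le n$ and all $i\ne j$,*
$$\Big|\frac{qk_i}{t}-1\Big|\le\varepsilon,\qquad \Big|\frac{|W_i|^2}{r_t^2}-1\Big|\le2\varepsilon,\qquad \|W_i\|\le\lambda r_t,\qquad |\langle W_i,W_j\rangle|\le\kappa r_t^2 .$$

The proof occupies the rest of this section. Put $L=\lceil\log^2d\rceil$. We write $X\prec Y$ or $X=\tilde O(Y)$ if $|X|\le L^CY$. Constants $c,C$ depend only on $\eta$. Bounds on random quantities are meant outside events of negligible probability, and negligible additive errors are omitted.

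We use Freedman's inequality [15] in the following form. Suppose that a scalar or symmetric $d\times d$ martingale has increments $\prec a$ and predictable quadratic variation $\prec v$, both in operator norm. Then the martingale is $\prec a+\sqrt v$. By truncation, the bound on our increments is allowed to fail with negligible conditional probability.

### 3.1. Winning probabilities

Let $g$ be a standard Gaussian vector and $x=\sqrt d\,g/|g|$. Diagonalizing the symmetric part of $B$ gives
$$\mathbb E\exp\big(c\,|g^TBg-\operatorname{tr}B|/|B|\big)\le2. \tag{3}$$
By Jensen's inequality, the same bound holds for $\langle B,\hat x\rangle$ when $B$ is traceless.

For traceless symmetric $A$ put $Q_A=\frac12g^TAg$. Gaussian integration by parts and (3) give
$$\mathbb E[Q_Af]=\tfrac12\mathbb E[Ag\cdot\nabla f],\qquad \Gamma(A,B):=\tfrac12Ag\cdot Bg=\langle A,B\rangle+O(L\|A\|\,|B|), \tag{4}$$
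where the last estimate fails with probability at most $2e^{-cL}$.

Let $Q=(Q_{A_j})_j$, let $Y$ be an independent centered Gaussian vector with covariance $\Sigma$, and put $Y_u=\sqrt u\,Q+\sqrt{1-u}\,Y$. Then (4) yields
$$\frac{d}{du}\mathbb Ef(Y_u)=\frac12\sum_{j,l}\mathbb E\big[(\Gamma(A_j,A_l)-\Sigma_{jl})\,\partial_{jl}f(Y_u)\big]. \tag{5}$$

**Lemma 3.2.** *Let $\Delta$ be a fixed negative power of $d$. Let $A_0,\dots,A_N$, with $N\le q$, be traceless and symmetric, and put $Q_j=Q_{A_j}$. Assume that*
$$\|A_j\|\prec\Delta,\qquad \langle A_j,A_l\rangle=\sigma_j^2\mathbf 1_{j=l}+\tilde O(\Delta),\qquad \sigma_j^{\pm1}\prec1 .$$
*Then for $z\ge-\infty$ and $s\prec\Delta^{1/3}$,*
$$\mathbb P\big(Q_0+s\ge\max(z,Q_1,\dots,Q_N)\big)=\big(1+\tilde O(\Delta^{1/3})\big)\,\mathbb P\big(\sigma_0G_0\ge\max(z,\sigma_1G_1,\dots,\sigma_NG_N)\big).$$
*The same estimate holds for $\mathbb EH_s(Q)$, where $\beta=\Delta^{-1/3}$ and*
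$$H_s(y)=\frac{e^{\beta(y_0+s)}}{e^{\beta(y_0+s)}+e^{\beta z}+\sum_{j\ge1}e^{\beta y_j}} .$$

*Proof.* We have $\sum_{j,l}|\partial_{jl}H_s|\le C\beta^2H_s$. By (4), (5) and Gronwall's inequality,
$$\mathbb EH_s(Q)=(1+\tilde O(\beta^2\Delta))\,\mathbb EH_s\big((\sigma_jG_j)_j\big).$$
Up to an error $(q+1)e^{-L}$, the indicator with shift $s$ lies between $H_{s-L/\beta}$ and $H_{s+L/\beta}$. Likewise $H_s$ lies between the indicators with shifts $s\mp L/\beta$.

It remains to remove a shift $s$ from the Gaussian probability, which equals
$$\int_z^\infty\sigma_0^{-1}\varphi\Big(\frac{u-s}{\sigma_0}\Big)\prod_{j\ge1}\Phi(u/\sigma_j)\,du .$$
The range $|u|>L\sigma_0$ is negligible. On the remaining range, the shift multiplies the integrand by $1+\tilde O(|s|)$. ∎

### 3.2. The patterns won by one class

**Lemma 3.3.** *Let $A_1,\dots,A_q$ be traceless and symmetric, with average $\bar A$. Assume that*
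$$\|A_j\|\le2\lambda,\qquad |\langle A_j,A_l\rangle|\le2\kappa\quad(j\ne l),\qquad \big||A_j|-1\big|\le3\varepsilon .$$
*Let $F_i$ be the indicator that $\langle A_j,\hat x\rangle$ is largest for $j=i$. Put*
$$e_i=|A_i|-\frac1q\sum_j|A_j|,\qquad \theta=\mathbb EG_{\max}^2-1,\qquad \theta_1=\mathbb EG_{\max}^3-2m .$$

*(a) We have*
$$q\,\mathbb EF_i=1+\theta e_i+\tilde O(\kappa^{1/3}),\qquad q\,\mathbb E[F_i\langle A_i,\hat x\rangle]/|A_i|=m+\theta_1e_i+\tilde O(\kappa^{1/3}).$$

*(b) We have $\mathbb E[F_i\hat x]=\frac mq(A_i-\bar A+E_i)$, where*
$$|E_i|\prec\delta,\qquad \|E_i\|\prec\delta\lambda,\qquad \langle E_i,A_l\rangle\prec\delta\kappa\quad(l\ne i). \tag{6}$$

*(c) For $|y|^2=d$ we have $\mathbb E[F_i\langle\hat x,\hat y\rangle^2]=\frac Dq(1+\tilde O(\delta))$.*

*Proof.* Since $|g|$ is independent of $x$, we have $\mathbb E[F_i\hat x]=\mathbb E[F_i(gg^T-\mathrm{Id})]$.

(a) Apply Lemma 3.2 with $\Delta=\kappa$ and $\sigma_j=|A_j|$. For the second expectation, integrate over $z\in[-L,L]$. This reduces the claim to estimating
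$$q\int f(u)\varphi(u)\prod_{j\ne i}\Phi(u\sigma_i/\sigma_j)\,du\qquad\text{for }f(u)=1\text{ and }f(u)=u .$$
Define $u_0$ by $q(1-\Phi(u_0))=L$. The contribution from outside $[u_0,L]$ is negligible. Within distance $\tilde O(\varepsilon)$ of this interval, the first two derivatives of $\log\Phi$ are $\prec1/q$. By Taylor's formula, the product therefore equals
$$\Phi(u)^{q-1}(1+\tilde O(\varepsilon^2))+e_i\,u\,(\Phi^{q-1})'(u).$$
Integrating the last term by parts gives the coefficients $\theta$ and $\theta_1$. Finally, $\varepsilon^2\le\kappa^{1/3}$.

(b) Put $\omega=\exp(-\log^{3/2}d)$ and $\chi=\omega^{-1}\mathbf 1_{[0,\omega]}$. Errors of size $d^Ce^{-cL}$ remain negligible after division by $\omega$. Replace $F_i$ by
$$\tilde F=\int_{-\infty}^{Q_i-\max_{j\ne i}Q_j}\chi(u)\,du .$$
The change is negligible. Indeed, a polynomial of degree two in $g$ with variance at least one lies in $[0,\omega]$ with probability $O(\sqrt\omega)$ [6].

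For $j\ne i$, define a measure concentrated near the boundary between classes $i$ and $j$:
$$\nu_j(f)=\mathbb E\big[f\,\chi(Q_i-Q_j)\,\mathbf 1\{Q_j\ge Q_l\text{ for all }l\ne i\}\big].$$
Integration by parts gives
$$\mathbb E[\tilde F(gg^T-\mathrm{Id})]=\mathbb E[g\,\nabla\tilde F^T]=\sum_{j\ne i}\nu_j(gg^T)(A_i-A_j). \tag{7}$$
We claim that for $f=1$, and for $f=(w\cdot g)^2$ with any unit vector $w$,
$$\nu_j(f)=\frac{m}{q(q-1)}\big(1+\tilde O(\delta)\big). \tag{8}$$

Put $A=A_i-A_j$, $X=Q_A$ and $A_0=(A_i+A_j)/2$. Apply Lemma 3.2 to $A_0$ and $(A_l)_{l\ne i,j}$, with $\Delta=\varepsilon$, $\sigma_0^2=1/2$, $\sigma_l=1$ and $z=-\infty$. Thus $\beta=1/\delta$. Where $\chi(X)\ne0$, the indicator in $\nu_j$ lies between $H_{-2L/\beta}$ and $H_{2L/\beta}$, up to $(q+1)e^{-L}$. If $H$ is either of these functions, then
$$\mathbb EH=(1+\tilde O(\delta))\,2\sqrt\pi\int\varphi^2\Phi^{q-2}=(1+\tilde O(\delta))\,\frac{2\sqrt\pi\,m}{q(q-1)} .$$
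Moreover, $\sum_l|\partial_lH|\le2\beta H$ and $w\cdot A_lg\prec\lambda$. One integration by parts therefore gives $\mathbb E[fH]=(1+\tilde O(\beta\lambda))\,\mathbb EH$.

Put $\bar\chi=\mathbb E\chi(\sqrt2G_0)=1/(2\sqrt\pi)+O(\omega)$. The function
$$S(u)=\tfrac12e^{u^2/4}\int_{-\infty}^u(\chi(v)-\bar\chi)e^{-v^2/4}\,dv$$
is bounded by an absolute constant and solves Stein's equation $2S'(u)-uS(u)=\chi(u)-\bar\chi$. By (4),
$$\mathbb E[(\chi(X)-\bar\chi)fH]=\mathbb E[(2-\Gamma(A,A))S'(X)fH]-\tfrac12\mathbb E[S(X)\,Ag\cdot\nabla(fH)].$$
Each of $2-\Gamma(A,A)$, $\Gamma(A,A_0)$, $\Gamma(A,A_l)$ for $l\ne i,j$, and $Ag\cdot\nabla f$ is $\prec\varepsilon$. Also $|S'(X)|\le C(\chi(X)+1+|X|)$. So the right side is
$$\prec\ \varepsilon\,\mathbb E[\chi(X)fH]+\beta\varepsilon\,\mathbb EH .$$
Hence $\mathbb E[\chi(X)fH]=(1+\tilde O(\delta))\,\bar\chi\,\mathbb EH$, which proves (8).

By (8), $\nu_j(gg^T)=\frac m{q(q-1)}(\mathrm{Id}+R_j)$ with $\|R_j\|\prec\delta$. Substituting this in (7) gives the first two bounds of (6). For the third, pair (7) with $A_l$ and use (4):
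$$\langle\mathbb E[F_i\hat x],A_l\rangle=\sum_{j\ne i}\nu_j(1)\big(\langle A_i-A_j,A_l\rangle+\tilde O(\lambda)\big).$$
It follows that $\langle E_i,A_l\rangle\prec\delta(\kappa+1/q)+\lambda\prec\delta\kappa$.

(c) Put $w=y/\sqrt d$ and $Z=w\cdot g$. Then $\langle\hat x,\hat y\rangle=\frac d2\big(Z^2-1+\tilde O(d^{-1/2})\big)$. By integration by parts and (8),
$$\mathbb E\big[\tilde F\,((Z^2-1)^2-2)\big]=\sum_{j\ne i}\nu_j\big((Z^3+Z)\,w\cdot(A_i-A_j)g\big)\prec\lambda/q .$$
Together with (a), this proves (c). ∎

### 3.3. The first patterns

Initially each memory holds one pattern, and the scores are far from Gaussian. This phase needs a separate argument.

The following bounds hold simultaneously for all $j$ and $t$, all $\mu\ne\nu$, all $T\subset\{1,\dots,n\}$ and all traceless symmetric $B$:
$$|\langle W_j(t),\hat x^{t+1}\rangle|\le L|W_j(t)|,\qquad |x^\mu\cdot x^\nu|\le L\sqrt d, \tag{9}$$
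$$\Big\|\sum_{\mu\in T}\hat x^\mu\Big\|\prec d+|T|,\qquad \sum_{\mu\in T}|\langle B,\hat x^\mu\rangle|\prec(D+|T|)\,|B|. \tag{10}$$

Indeed, (9) follows from (3). For (10), fix $T$, a unit vector $w$ and $B$ with $|B|=1$. Each of the sums $\sum_T(w\cdot x^\mu)^2$ and $\sum_T|\langle B,\hat x^\mu\rangle|$ exceeds $u$ with probability at most $2^{|T|}e^{-cu}$. Now take a union bound over the at most $n^{|T|}$ sets of each size, and over $1/4$-nets of cardinalities $e^{Cd}$ and $e^{CD}$.

When class $i$ receives $x$, the quantity $|W_i|^2$ increases by $D+2\langle W_i,\hat x\rangle$. Induction using (9) gives
$$|W_i|\le\sqrt{k_iD}+Lk_i,\qquad \big|\langle W_i,W_j\rangle-k_iD\mathbf 1_{i=j}\big|\le L\big(k_i\sqrt{k_jD}+k_j\sqrt{k_iD}+2Lk_ik_j\big). \tag{11}$$
In the next proof we stop the process if (9) or (10) fails for the patterns seen so far.

**Lemma 3.4.** *At time $t_1=qd$,*
$$k_i=d\,(1+O(d^{-1/25})),\qquad \|W_i\|\prec d,\qquad \langle W_i,W_j\rangle=k_iD\mathbf 1_{i=j}+\tilde O(d^{5/2}).$$

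*Proof.* By (10) and (11), only the first claim needs proof. Put $k_0=\lceil d^{1/4}\rceil$ and $t_0=qk_0$. For a fresh pattern $x$, let $S_j=\langle W_j,\hat x\rangle/k_j$. Then $|S_j|\le L(\sqrt{D/k_j}+L)$.

*No class is very small at time $t_0$.* Suppose that $k_j\le k_0/L^4$. By (11) and (3), $S_j$ is centered, with variance $(1+o(1))D/k_j$ and bounded kurtosis. So $S_j\ge cL^2\sqrt{D/k_0}$ with probability at least $c$, and in that case $j$ beats every class of size at least $k_0/L$.

Thus, while such a class $j$ exists, each new pattern joins a class of size less than $k_0/L$ with conditional probability at least $c/2$. At most $t_0/L$ patterns can do so. By Azuma's inequality, $\min_jk_j(t_0)>k_0/L^4$.

*No class is very large at time $t_0$.* At any time $q\le t<t_0$ we can select $L$ classes of size at most $2k_0$. For the patterns $x^\nu$ in these classes put $Z_\nu=g\cdot x^\nu/\sqrt d$. By (9) and Gershgorin's theorem, the covariance matrix of $(Z_\nu)$ dominates $(1-d^{-1/5})\mathrm{Id}$. Consider the symmetric convex event
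$$\sum_{x^\nu\in\mathcal X^j}Z_\nu^2\le k_j+\sqrt{k_j}\quad\text{for all selected }j .$$
By Anderson's inequality [1], decreasing the covariance can only increase the probability of such an event. Since $d^{-1/5}\sqrt{k_0}\to0$, the probability is at most
$$\prod_j\mathbb P\big(G_1^2+\dots+G_{k_j}^2\le k_j+2\sqrt{k_j}\big)\le(1-c)^L .$$
As $|g|^2=d+\tilde O(\sqrt d)$, some selected class therefore has $S_j\ge d/(4\sqrt{2k_0})$. This class beats every class of size at least $L^3k_0$. Hence $\max_jk_j(t_0)\le L^3k_0$.

*Balancing.* Let $t_0\le t<t_1$, and suppose that all ratios $k_i/k_j$ are at most $L^8$. By (10) and (11), Lemma 3.2 applies with
$$A_j=\sqrt{t/(qD)}\;W_j/k_j,\qquad \sigma_j^2=t/(qk_j),\qquad \Delta=d^{-1/8}.$$
The Gaussian winning probability of class $i$ is
$$\int_0^\infty\varphi(u)\prod_{l\ne i}\Phi(u\sigma_i/\sigma_l)\,du+O(2^{-q}),$$
and the integral is smaller for a class with smaller $\sigma_i$. Put $\delta_0=d^{-1/25}$. Whenever $k_i\ge k_j$, the true winning probabilities thus satisfy $p_i\le(1+\delta_0/4)p_j$.

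Let $Y=k_i-(1+\delta_0)k_j$. While $Y\ge0$, we have
$$p_i(e^{\delta_0/4}-1)+p_j(e^{-(1+\delta_0)\delta_0/4}-1)\le0 ,$$
so $e^{\delta_0Y/4}$ is a supermartingale up to negligible errors. A union bound over the starting times of the excursions of $Y$ above zero gives $Y\le\max(Y(t_0),1)+4L/\delta_0$. Consequently
$$k_i\le(1+\delta_0)k_j+2L^3k_0\quad\text{for all }i,j .$$
This keeps all ratios below $L^8$, so the argument continues until $t_1$. At that time it gives the claim. ∎

### 3.4. Proof of Theorem 3.1

Put
$$B_i=W_i/r_t,\qquad b_i=qk_i/t-1,\qquad z_i=(|B_i|^2-1)/2 .$$
The average $\bar B=(qr_t)^{-1}\sum_{\mu\le t}\hat x^\mu$ does not depend on the allocation. Since $\hat x^2=(d-2)\hat x+(d-1)\mathrm{Id}$, Freedman's inequality and (2) give $\|\bar B\|\prec(qd)^{-1/2}$. Hence $|\bar B|\prec q^{-1/2}$.

Stop the process at the first time $t\ge t_1$ at which this bound, or one of the bounds of the theorem, fails. We will show that the bounds of the theorem hold with strict improvement up to and including the stopping time.

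Before that time, Lemma 3.3 applies to $A_i=B_i/(1+b_i)$. The matrix $A_i-\bar A-B_i$ satisfies the bounds (6), so we absorb it into $E_i$. This gives
$$W_i(t+1)=W_i(t)+\frac mq\big(B_i(t)+E_i(t)\big)+\xi_i(t+1),$$
where $\xi_i(t+1)$ is $F_i\hat x^{t+1}$ minus its conditional mean. Define
$$P_{s,t}=\prod_{u=s}^{t-1}\frac{r_u+m/q}{r_{u+1}},$$
which lies in $(0,1]$ by (1). Solving the recursion gives
$$B_i(t)=P_{s,t}B_i(s)+\sum_{u=s+1}^t\frac{P_{u,t}}{r_u}\Big(\xi_i(u)+\frac mqE_i(u-1)\Big). \tag{12}$$
By (2), $m/(qr_u)\le1/u$ and $D/(qr_u^2)\le1/u$.

*Operator norms.* Take $s=t_1$ in (12). The martingale has increments of norm at most $2d/r_u\prec d^{-1/2}$. By the formula for $\hat x^2$ and Lemma 3.3, its quadratic variation is $\prec\sum_ud/(qr_u^2)\prec1/d$. With Lemma 3.4 we obtain
$$\|B_i\|\prec d^{-1/2}+\delta\lambda .$$

*Inner products.* For $i\ne j$, the increment of $\langle W_i,W_j\rangle$ is $F_i\langle\hat x,W_j\rangle+F_j\langle\hat x,W_i\rangle$. By (6), the conditional mean of $\langle B_i,B_j\rangle(t+1)$ is
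$$\frac{r_t^2+2mr_t/q}{r_{t+1}^2}\,\langle B_i,B_j\rangle(t)+\tilde O(\delta\kappa/t).$$
The coefficient is deterministic and at most one. The martingale increments are $\prec1/r_t$, with conditional variances $\prec1/(tD)$. Hence
$$\langle B_i,B_j\rangle\prec d^{-1/2}+\delta\kappa .$$

*Sizes and lengths.* Since $\sum_ib_i=0$, the quantity $e_i$ of Lemma 3.3 equals $z_i-\bar z-b_i+O(\varepsilon^2)$. From now on let $e_i=z_i-\bar z-b_i$. Put
$$a_1=\frac{tm}{qr_t},\qquad a_2=\frac{tD}{qr_t^2},\qquad \zeta=\theta-\frac{\theta_1}m=1-2\operatorname{Var}G_{\max}-\frac{\mathbb E(G_{\max}-m)^3}{m}.$$
We have $a_1,a_2\in(0,1]$. Also $\zeta\to1$, because the variance tends to zero and the third central moment is bounded by Gaussian concentration.

Write $\mathcal D$ for $t$ times the conditional mean increment. Use Lemma 3.3(a), together with $r_{t+1}^2-r_t^2=q^{-1}(D+2mr_t)(1+O(1/t))$. Up to errors $\tilde O(\kappa^{1/3})$, this gives
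$$\mathcal Db_i=\theta e_i-b_i,\qquad \mathcal Dz_i=\big((a_1+\tfrac12a_2)\theta-a_1\zeta\big)e_i-(a_1+a_2)z_i .$$
In the coordinates $v_i=(\bar z,\,b_i/\theta,\,e_i)$ the system becomes
$$\begin{aligned}
\mathcal D\bar z&=-(a_1+a_2)\bar z,\\
\mathcal D(b_i/\theta)&=-b_i/\theta+e_i,\\
\mathcal De_i&=-\big((1-a_1-\tfrac12a_2)\theta+a_1\zeta+a_1+a_2\big)e_i+(1-a_1-a_2)\,\theta\,(b_i/\theta).
\end{aligned}$$
Let $K_t$ be the deterministic matrix of this system. We claim that
$$|1-a_1-a_2|\le1-a_1-\tfrac12a_2. \tag{13}$$
This amounts to $2a_1+\frac32a_2\le2$, that is, to $u\le r^2/(mr+\frac34D)$ for $r=r(u)$. Both sides vanish at $r=0$, and their derivatives with respect to $r$ satisfy
$$\frac r{mr+\frac12D}\le\frac{r\,(mr+\frac32D)}{(mr+\frac34D)^2}.$$
This proves (13).

By (13), every row of $\mathrm{Id}+K_t/t$ has absolute sum at most one. So the linear recursion for $v_i$ does not amplify errors in the maximum norm. Its martingale increments are $\prec q/t$, with conditional variances $\prec q/t^2$. Solving it from time $t_1$, and applying Lemma 3.4 and Freedman's inequality, gives
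$$\|v_i\|_\infty\prec d^{-1/25}+d^{-1/2}+\kappa^{1/3}.$$
Since $\theta\prec1$, the same bound holds for $b_i$ and $z_i$.

The three estimates improve on $\lambda$, $\kappa$ and $\varepsilon$, respectively, by a power of $d$. The probability of stopping by time $n$ is therefore negligible. ∎

## 4. Exact and corrupted queries

Fix $\alpha\in(0,1]$. The query for pattern $\mu$ is
$$y^\mu=\sqrt d\,\tilde g^\mu/|\tilde g^\mu|,\qquad \tilde g^\mu=\alpha g^\mu+\sqrt{1-\alpha^2}\,\bar g^\mu ,$$
where the $\bar g^\mu$ are new independent standard Gaussian vectors. Thus $x^\mu\cdot y^\mu=\alpha d+\tilde O(\sqrt d)$.

After all $n$ insertions, order the classes by their normalized scores for $y^\mu$. Let $N_\mu$ be the rank of the class containing $x^\mu$. A search of the best $p$ classes reaches $x^\mu$ exactly when $N_\mu\le p$.

We compare $N_\mu$ with a Gaussian model. Let $(U_j,V_j)$, $1\le j\le q$, be independent standard bivariate Gaussian pairs with correlation $\rho$. Let $I=\arg\max_jU_j$, and put
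$$N(\rho,h)=1+\#\{j\ne I:\ V_j\ge V_I+h\}.$$
Here $U$ represents the scores at insertion and $V$ the scores at query time. The shift $h$ is the pattern's own contribution to its class.

**Theorem 4.1.** *Put $c_0=\eta/250$ and*
$$\rho=\alpha^2\,\frac{r'(k)}{r'(\mu/q)},\qquad h=\frac{\rho D}{r(\mu/q)} .$$
*For large $d$, all but at most $qd^{2-c_0}$ indices $\mu\le n$ satisfy, for every integer $p\ge1$,*
$$\mathbb P(N_\mu\le p)\le\mathbb P\big(N(\rho,h+d^{-c_0})\le2p-1\big)+d^{-c_0},$$
$$\mathbb P\big(N(\rho,h-d^{-c_0})\le p\big)\le\mathbb P(N_\mu\le2p-1)+d^{-c_0}.$$

We call these indices *regular*. For $p=1$, both inequalities concern the probability of rank one.

*Proof.* Discard the indices $\mu\le qD\delta$. For the others, $\mu>t_1$ and $D/r_\mu\le\delta^{-1/2}$.

*Step 1: the drift errors affect few patterns.* Put
$$\mathcal R_j(\mu)=\sum_{u=t_1+1}^n\frac1u\,|\langle E_j(u-1),\hat y^\mu\rangle| .$$
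The $y^\mu$ are independent and uniform on the sphere, so they satisfy (10). That bound is uniform in $B$, so it applies although $E_j$ depends on the patterns. With (6), it gives
$$\sum_{\mu\in T}\mathcal R_j(\mu)\prec\delta(D+|T|)\quad\text{for every }T .$$
Taking $T=\{\mu:\mathcal R_j(\mu)>\sqrt\delta\}$ yields $|T|\prec D\sqrt\delta$. Sum over $j$ and take expectations. By Markov's inequality, all but $\tilde O(qD\delta^{1/4})$ indices satisfy
$$\mathbb P\big(\max_j\mathcal R_j(\mu)>\sqrt\delta\big)\le\delta^{1/4}.$$
Fix such an index $\mu$, and write $y=y^\mu$. Define
$$U_j'=\tfrac12g^\mu\cdot A_j(\mu-1)g^\mu,\qquad \tilde U_j=\tfrac12\tilde g^\mu\cdot A_j(\mu-1)\tilde g^\mu,$$
$$M_j=\sum_{u=\mu+1}^n\frac{P_{u,n}}{r_u}\langle\xi_j(u),\hat y\rangle,\qquad V_j'=P_{\mu,n}\tilde U_j+M_j .$$
The class of $x^\mu$ is exactly $I'=\arg\max_jU_j'$.

By (1) and (2),
$$-\log P_{u,u+1}=\int_{u/q}^{(u+1)/q}\frac{D}{2r^2}+O(u^{-2}).$$
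Since $(\log r')'=-D/(2r^2)$, it follows that $\alpha^2P_{\mu,n}=\rho+O(1/\mu)$. We also have $\langle\hat x^\mu,\hat y\rangle=D(\alpha^2+\tilde O(d^{-1/2}))$. Moreover, $\tilde U_j\prec1$ by (3), and $M_j\prec1$ by the bounds in Step 2.

Now pair (12), for $s=\mu$ and $t=n$, with $\hat y$, and use Theorem 3.1. Outside an event of probability $2\delta^{1/4}$,
$$\langle A_j(n),\hat y\rangle=V_j'+h\mathbf 1_{j=I'}+\tilde O(\sqrt\delta)\quad\text{for all }j. \tag{14}$$

*Step 2: Gaussian approximation.* Put $\beta=\delta^{-1/8}$. Call $f:\mathbb R^{2q}\to[0,1]$ *smooth* if, for $l=1,2,3$, the absolute values of its partial derivatives of order $l$ sum to at most $C\beta^l$. We claim that for such $f$,
$$\mathbb Ef(U',V')-\mathbb Ef(U,V)\prec\beta^3\sqrt\delta=\delta^{1/8}. \tag{15}$$

Condition on $g^1,\dots,g^\mu$ and $\tilde g^\mu$. Then $M$ is a sum of martingale increments of maximum norm $\prec d/r_u\prec d^{-1/2}$. Put
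$$w_u=P_{u,n}^2-P_{u-1,n}^2=P_{u,n}^2\,\frac{D}{qr_u^2}\,(1+O(1/u)).$$
We have $\mathbb E[F_j\langle\hat x,\hat y\rangle]\prec d/q$. Together with Lemma 3.3(c), this shows that the increment at time $u$ has conditional covariances $w_u(\mathbf 1_{j=l}+\tilde O(\delta))$. After the stopping time of Section 3.4, continue $M$ with independent Gaussian increments of covariance $w_u\mathrm{Id}$. This changes $M$ with negligible probability.

Split time into $O(1/\delta)$ blocks, each with $\sum w_u\le\delta$. By Freedman's inequality, the sum over a block has maximum norm $\prec\sqrt\delta$. Following Lindeberg, replace the blocks one at a time, from last to first, by independent Gaussian vectors of covariance $(\sum w_u)\mathrm{Id}$. In Taylor's formula the first order terms vanish, and each replacement costs $\tilde O(\beta^2\delta^2+\beta^3\delta^{3/2})$. At total cost $\tilde O(\beta^3\sqrt\delta)$, we have replaced $M$ by an independent Gaussian vector of covariance $(1-P_{\mu,n}^2)\mathrm{Id}$.

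Next condition only on $g^1,\dots,g^{\mu-1}$. The coordinates of $(U',\tilde U)$ are traceless quadratic forms in $(g^\mu,\bar g^\mu)$, of operator norm at most $2\lambda$. Their covariances are within $O(\varepsilon)$ of those of $q$ independent standard pairs with correlation $\alpha^2$. By (4) and (5), replacing them by such pairs costs $\tilde O(\beta^2\varepsilon)$.

The resulting pairs have correlation $\alpha^2P_{\mu,n}$. Changing this to $\rho$ costs $O(\beta^2/\mu)$, which proves (15).

*Step 3: from smooth functions to ranks.* Put $\pi_i(U)=e^{\beta U_i}/\sum_je^{\beta U_j}$ and $s=L/\beta$. By the shift estimate in the proof of Lemma 3.2, the two largest $U_j$ differ by more than $s$ with probability $1-\tilde O(s)$. The function $\sum_i\pi_i^2$ is smooth and is at most $\max_i\pi_i$. By (15), both $\mathbb E\pi_I(U)$ and $\mathbb E\pi_{I'}(U')$ are therefore $1-\tilde O(\delta^{1/8})$.

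For real $a$, with $\psi(u)=1/(1+e^{-u})$, define
$$n_i(a)=1+\#\{j\ne i:V_j\ge V_i+a\},\qquad \Sigma_i=\tfrac18+\sum_{j\ne i}\psi\big(\beta(V_j-V_i-a)\big).$$
Then $n_i(a+s)-1\le\Sigma_i\le n_i(a-s)-\frac34$. Fix a $C^3$ function $\Psi$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\log2,\infty)$. We obtain
$$\mathbf 1\{n_i(a-s)\le p\}\le\Psi\Big(\log\frac{\Sigma_i}{p-3/4}\Big)\le\mathbf 1\{n_i(a+s)\le2p-1\}.$$
The derivatives of order $l\le3$ of $\pi_i$ and of $\Sigma_i$ have absolute sums at most $C\beta^l\pi_i$ and $C\beta^l\Sigma_i$. Hence
$$f_a=\sum_i\pi_i(U)\,\Psi\Big(\log\frac{\Sigma_i}{p-3/4}\Big)$$
is smooth, uniformly in $a$ and $p$. It differs by at most $1-\pi_I$ from the value of $\Psi$ at the index $I$.

By (14), $N_\mu$ lies between $n_{I'}(h+s)$ and $n_{I'}(h-s)$, both computed from $V'$. Apply (15) to $f_{h+2s}$ and to $f_{h-2s}$. This gives the two inequalities, with shifts $\pm3s$ and errors $\tilde O(\delta^{1/8})$. Since $\delta^{1/8}=d^{-\eta/240}$, the theorem follows. ∎

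Equation (1) can be solved explicitly. We have $r(u)=\frac DmR(um^2/D)$, where $R$ is defined by
$$R(\tau)-\tfrac12\log(1+2R(\tau))=\tau,\qquad R(\infty)=\infty .$$

**Corollary 4.2.** *Let $\mu$ be regular, and suppose that*
$$\frac{4k\log q}{d^2}\to\tau\in(0,\infty],\qquad \frac{4(\mu/q)\log q}{d^2}\to\tau'\in[0,\tau].$$
*Put*
$$\gamma=\Big(1+\frac1{1+2R(\tau')}\Big)\Big(1+\frac1{2R(\tau)}\Big).$$
*If $\alpha^2\gamma>1$, then $\mathbb P(N_\mu=1)\to1$. If $\alpha^2\gamma<1$, then $\log N_\mu/\log q\to1-\alpha^4\gamma^2$ in probability.*

*In particular, the following hold for $\alpha<1$.*

1. *For a uniformly chosen target, the probability of rank one tends to $1$ if $\tau<\tau^*(\alpha)$. It stays bounded away from $1$ if $\tau>\tau^*(\alpha)$.*
2. *Suppose that $u=\alpha^2/(1-\alpha^2)>1$ and $\tau'<\frac12(u-1-\log u)$. Then $\mathbb P(N_\mu=1)\to1$ for every $\tau$, including $\tau=\infty$.*

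*Proof.* In the Gaussian model, $V_I=\rho m+O_{\mathbb P}(1)$. By (1) and the formula for $r$,
$$\frac{\rho m+h}m=\rho\Big(1+\frac D{m\,r(\mu/q)}\Big)\to\alpha^2\gamma .$$
The $V_j$ are independent standard Gaussians. With probability tending to one, the number of them above $zm$ is zero if $z>1$, and is $q^{1-z^2+o(1)}$ if $0<z<1$. Theorem 4.1 now gives the main statement.

For (1), note that a uniformly chosen index is regular with probability tending to one. The factor $\gamma$ decreases in $\tau'$, and it equals $1+1/R(\tau)$ at $\tau'=\tau$. The critical value is thus $R(\tau)=\alpha^2/(1-\alpha^2)$, which means $\tau=\tau^*(\alpha)$.

For (2), the assumption says that $1+2R(\tau')<u$. Hence $\alpha^2\gamma>\alpha^2(1+1/u)=1$. ∎

For $\alpha=1$ and $\tau=\infty$ we have $\alpha^2\gamma=1$, so Corollary 4.2 does not decide the outcome. Theorem 4.1 is precise enough to do so. The relevant scaling of $\rho$ is that of Hüsler and Reiss [10].

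**Corollary 4.3.** *Let $\alpha=1$ and let $\mu$ be uniformly chosen. Suppose that $k\ge d^{2-o(1)}$ and $k/D\to K\in[0,\infty]$. Then $\mathbb P(N_\mu=1)\to\mathcal S(K)$, where $\mathcal S(0)=\mathcal S(\infty)=1$. For $0<K<\infty$,*
$$\mathcal S(K)=\int_0^1\mathbb E\Big[\frac1{\Lambda_t}\Big]dt,\qquad \Lambda_t=\mathbb E\Big[\max\big(1,e^{\sqrt v(G_1-G_0)-v-1/K}\big)\,\Big|\,G_0\Big],\qquad v=\frac{1-t}{Kt},$$
*and*
$$\frac12<\frac1{1+e^{-1/K}}\le\mathcal S(K)<1 .$$

*Proof.* We work in the Gaussian model, and write $V_j=\rho U_j+\sqrt{1-\rho^2}\,Z_j$. The shifts $\pm d^{-c_0}$ are $o(1/m)$, so they do not affect the limits below.

Let $K\in(0,\infty]$ and $\mu/n\to t\in(0,1)$. By (2), $r(u)\sim mu$ for $u=k$ and for $u=\mu/q$. It follows that
$$m^2(1-\rho^2)\to v,\qquad mh\to v+1/K .$$
Condition on $I$, on $U_I=u$ and on $Z_I$. The other pairs are then independent, and each beats $I$ with probability
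$$\frac{\mathbb E[\Phi(u)-\Phi(u-Y_+/m)]}{\Phi(u)},\qquad Y=\frac m\rho\Big(\sqrt{1-\rho^2}\,(G_1-Z_I)-h\Big).$$
For $u\sim m$ and $y\ge0$, the ratio $(1-\Phi(u-y/m))/(1-\Phi(u))$ tends to $e^y$ and is at most $e^{2y}$. Also, $q(1-\Phi(U_I))$ converges in law to a standard exponential variable $\mathcal T$, independent of $Z_I$. The probability of rank one therefore tends to
$$\mathbb Ee^{-\mathcal T(\Lambda_t-1)}=\mathbb E[1/\Lambda_t].$$
Integrating over $t$ gives the formula. If $K=\infty$, then $\Lambda_t=1$. Otherwise $\Lambda_t>1$ and $\mathbb E\Lambda_t\le1+e^{-1/K}$, and Jensen's inequality gives the lower bound.

Now let $K=0$, and put $a=D/r(\mu/q)$. By (2), $ma\to\infty$. Since $\rho\ge2m/(2m+a)$, we get $mh\to\infty$ and $m(1-\rho)\le h/2$. Both $U_I$ and $\max_jV_j$ equal $m+O_{\mathbb P}(1/m)$. Hence
$$V_I+h-\max_jV_j\ge h/2-O_{\mathbb P}\big(1/m+\sqrt{h/m}\big),$$
which is positive with probability tending to one. ∎

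As in [9], we count $d^2$ operations for each score and $d$ operations for each pattern examined.

**Corollary 4.4.** *Let $\alpha<1$, and let $n\ge d^{2+\alpha^{-4}}$ be polynomial in $d$. Use greedy allocation with $q=\lfloor(n/d)^{1/(1+\alpha^4)}\rfloor$ classes. With probability tending to one, a uniformly chosen target is found in*
$$d^2\,(n/d)^{1/(1+\alpha^4)+o(1)}$$
*operations.*

*Proof.* Here $k\ge d^2$. For a typical target we thus have $\tau=\tau'=\infty$ and $\gamma=1$. By Corollary 4.2, it suffices to open $q^{1-\alpha^4+o(1)}$ classes. By Theorem 3.1, each has size $(1+o(1))k\sim dq^{\alpha^4}$. The total cost is therefore $d^2q^{1+o(1)}$. All other patterns have overlap $\tilde O(\sqrt d)$ with the query, so the search returns $x^\mu$. ∎

**Remark 4.5.** For comparison, form equal classes independently of the data. Given the query and its target, the variables $\langle W_j,\hat y\rangle/\sqrt{kD}$ are independent normalized sums of i.i.d. subexponential terms. The one for the correct class is shifted by $(\alpha^2+o(1))\sqrt{D/k}$. By Cramér's moderate deviation theorem, the largest of the others is $(1+o(1))m$. This gives the threshold $\tau=\alpha^4$ quoted in the introduction.

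If $k\le d^2$, computing the scores already costs $d^2q\ge n$. If $k\ge d^2$, the shift is bounded, and a positive fraction of the classes must be opened. So random allocation always costs at least $n$ operations.

Corollary 4.4 is an improvement for this particular method. Hashing achieves a smaller exponent on random instances [2].

## 5. Conclusion

We have determined how the greedy allocation rule of [9] behaves on independent spherical patterns. The classes balance themselves, the memories remain nearly orthogonal, and their common length follows one scalar differential equation. The rank of a stored pattern's class is then governed by two explicit parameters, which depend on its insertion time. The restriction $k\ll d^2$ turns out to be a property of random allocation: greedily filled memories answer exact queries at much larger class sizes, even though the data contain no clusters.

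Our results are asymptotic, and we have not optimized the error exponents. The proof of Lemma 3.3 relies on Gaussian integration by parts, so it does not cover $\pm1$ or sparse patterns. A bounded number of classes and superpolynomial class sizes also remain open.
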